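# Supremum-norm posterior convergence rates in non-linear latent variable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-linear latent variable model represents an observation as a random function of a uniform latent variable plus Gaussian noise. Its known posterior convergence rates are in the Hellinger metric, which does not control the error at a given point. We show that a Brownian bridge prior on the random function gives the minimax rate, up to a logarithmic factor, in the supremum norm. The result holds for every Hölder exponent, in every $L_p$ norm and for the derivatives, and the true density may vanish or have unbounded support. For twice differentiable densities the same posterior attains the Hellinger rate $n^{-2/5}$ of Pati, Bhattacharya and Dunson, again up to logarithms, without their monotonicity condition. An empirical Bayes version adapts to unknown smoothness. The proof uses the fact that the mixing density is a Brownian local time, and hence a Markov process in the response variable.

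## 1. Introduction

A normal location mixture $\int\phi_\sigma(y-z)\,dG(z)$ becomes a Bayesian density model once $G$ and $\sigma$ are given priors. Most priors in use make $G$ discrete. Kundu and Dunson (2014) instead take $G$ to be the law of $\mu(\eta)$, where $\eta$ is uniform and the *transfer function* $\mu$ has a Gaussian process prior. This non-linear latent variable model (NL-LVM) has a continuous mixing measure and conjugate updates for $\mu$.

Hellinger rates for discrete mixtures were obtained by Ghosal and van der Vaart (2001, 2007) and Kruijer et al. (2010). For the NL-LVM, the main theorems of Pati et al. (2011) state the Hellinger rate $n^{-2/5}$, up to logarithms, for twice differentiable densities with compact support or monotone exponential tails. Their prior in the second case depends on $n$. Zhou et al. (2017) and Plummer et al. (2021) state adaptive Hellinger rates for densities on $[0,1]$ with a $\beta$-Hölder logarithm. Kwon and Chae (2024) obtain Hellinger rates for a sieve maximum likelihood estimator with a neural network transfer function.

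Uniform convergence is more demanding. A Hellinger ball of radius $n^{-2/5}$ leaves room for a bump of width $n^{-1/5}$ and height $n^{-3/10}$, and the general supremum-norm bounds of Giné and Nickl (2011) carry this polynomial loss. Castillo (2014) and Naulet (2022) remove the loss for priors built on wavelets or histograms, and Scricciolo (2016) studies the question for Dirichlet mixtures. To our knowledge, no near-optimal uniform rate is available for the density in an NL-LVM. The difficulty is that $\mu$ is not identified and can return to the same level many times, so the density near a point is not a local function of $\mu$.

In this article we prove such a rate. There are three main contributions. (i) We choose a conjugate prior for the variance of a Brownian bridge so that the posterior becomes a Markov local time field weighted by a Poisson likelihood. (ii) We prove a convergence bound on each short interval of the response axis. (iii) We deduce near-minimax rates in all $L_p$ norms for every $\beta>0$, along with the Hellinger rate for the class of Pati et al. We never approximate the true quantile function, whose derivative is unbounded when the density approaches zero.

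Sections 2 and 3 contain notation and assumptions, and Section 4 describes the model. The main theorem is in Section 5 and the local bound behind it is proved in Section 6. Section 7 treats unknown smoothness and Section 8 discusses the scope of the results. Three technical lemmas are proved in the Appendix.

## 2. Notations

The observations $Y_1,\dots,Y_n$ are i.i.d. with density $f_0$ and law $P_0$ on $\mathbb R$. We write $h(f,g)=\|\sqrt f-\sqrt g\|_2$, $\phi_\sigma$ for the $N(0,\sigma^2)$ density, and $\phi=\phi_1$. Throughout, $n$ is large and
$$w=\lceil\log n\rceil,\qquad \rho=w^{13}.$$
The constants $c,C$ and those in $\lesssim$ depend only on the assumptions on $f_0$. A quantity is *negligible*, written $O(n^{-\infty})$, if it is $O(n^{-k})$ for every $k$.

We use four standard facts about a centered Gaussian element $Z$ with reproducing kernel Hilbert space $\mathbb H$; see Li and Shao (2001). For Brownian motion and the Brownian bridge, $\|\psi\|_{\mathbb H}^2=\int|\psi'|^2$.

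- **(G1)** If a continuous seminorm is bounded by $\|\cdot\|_{\mathbb H}$, then $\Pr(\|Z\|>E\|Z\|+s)\le e^{-s^2/2}$.
- **(G2)** For symmetric $K$, $\Pr(Z\in\psi+K)\ge e^{-\|\psi\|_{\mathbb H}^2/2}\Pr(Z\in K)$.
- **(G3)** For symmetric convex $K$ and a continuous linear functional $l$, $\Pr(Z\in K,|l(Z)|\le s)\ge\Pr(Z\in K)\Pr(|l(Z)|\le s)$.
- **(G4)** A real or planar Brownian bridge on an interval $J$ has $\Pr(\|Z\|_\infty\le s)\ge e^{-C|J|/s^2}$ for $s^2\le|J|$.

## 3. Assumptions on the true density

**Assumption 3.1.** Let $k_\beta$ be the largest integer strictly below $\beta$. The derivatives of $f_0$ of orders $0,\dots,k_\beta$ are bounded, the last is $(\beta-k_\beta)$-Hölder on $\mathbb R$, and
$$|f_0^{(j)}|\le Cf_0^{1-j/\beta},\qquad 1\le j<\beta.\tag{3.1}$$

*Remark 3.1.* For $\beta\le2$, condition (3.1) is automatic. It is empty for $\beta\le1$, and for $1<\beta\le2$ it follows by optimizing $0\le f_0(y)+f_0'(y)u+C|u|^\beta$ over $u$. For $\beta>2$ it is the flatness condition of Ray and Schmidt-Hieber (2017). It holds for finite normal mixtures, the logistic density and $c(1-y^2)_+^\beta$.

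For the Hellinger rate we use instead the smoothness condition of Pati et al. (2011).

**Assumption 3.2.** The density $f_0$ is twice continuously differentiable, and $(f_0'')^2/f_0$ and $(f_0')^4/f_0^3$ are integrable over $\{f_0>0\}$.

**Assumption 3.3.** For some $\gamma>0$, $P_0(|Y|>y)\le C\exp(-cy^\gamma)$ for all $y>0$.

## 4. The NL-LVM model

The model is $Y_i=\mu(\eta_i)+\epsilon_i$ with independent $\eta_i\sim U(0,1)$ and $\epsilon_i\sim N(0,\sigma^2)$. Its density is
$$f_{\mu,\sigma}(y)=\int_0^1\phi_\sigma(y-\mu(\eta))\,d\eta .$$

### 4.1. Prior specification

Let $B^\circ$ be a standard Brownian bridge. For $a,\omega>0$, put
$$\mu(\eta)=a(2\eta-1)+\sqrt A\,B^\circ(\eta),\qquad \pi(A)\propto A^{n-1/2}\exp(-\omega A-2a^2/A).\tag{4.1}$$
Thus $\mu$ is a Gaussian process centered at a uniform quantile function, and its variance has a generalized inverse Gaussian prior. Let $\sigma_n=n^{-1/(2\beta+1)}$.

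**Assumption 4.1.** The prior on $\mu$ is (4.1) with $a=(\log n)^\kappa$ for some $\kappa>1/\gamma$. We take $\omega=\sigma_n^{-2}$ if $\beta\le2$, and $\omega=\sigma_n^{-2}\sqrt{n\sigma_n}$ if $\beta>2$.

**Assumption 4.2.** Independently of $\mu$, $\sigma$ has any prior on $[\sigma_n,2\sigma_n]$, for example a truncated inverse gamma.

### 4.2. The posterior in terms of local time

Fix $\sigma$, and let $\Pi_\sigma$ be the posterior given $\sigma$. Measuring the response in units of $\sigma$, set
$$b=a/\sigma,\quad q=\omega\sigma^2,\quad\tau=A/\sigma^2,\quad x_i=Y_i/\sigma,\quad\lambda_0(x)=n\sigma f_0(\sigma x).$$
The path $s\mapsto\mu(s/\tau)/\sigma$ is a Brownian bridge of duration $\tau$ from $-b$ to $b$. Let $L$ be its occupation density, $R=\sqrt L$ and $\lambda=q\,\phi*L$. Then
$$f_{\mu,\sigma}(\sigma x)=\frac{\lambda(x)}{\sigma q\tau},\qquad \int\lambda=q\tau.\tag{4.2}$$

Let $P$ be the law of Brownian motion started at $-b$, killed at rate $q$ and conditioned to die at $b$. Under $P$ the lifetime has density proportional to $\tau^{-1/2}e^{-q\tau-2b^2/\tau}$, so the prior is proportional to $\tau^n\,dP$. The factor $\tau^n$ cancels the denominators in (4.2), and
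$$d\Pi_\sigma\propto\prod_{i=1}^n\lambda(x_i)\,dP.\tag{4.3}$$

We use the following theorem of Ray (1963); see Borodin and Salminen (2002, Part I, Chapter V). *Put $\theta=\sqrt{2q}$. Under $P$, the process $L$ is Markov in $x$ and its law is invariant under $x\mapsto-x$. On $[-b,b]$ it can be realized as $|X|^2$, where $X$ is the stationary planar solution of $dX=-\theta X\,dx+dW$. On $[b,\infty)$ it solves $dL=-2\theta L\,dx+2\sqrt L\,dW$.*

Girsanov's theorem now gives the conditional posterior on an interval $J\subset[-b,b]$. Given $X$ and $L$ off $J$, the law of $X$ on $J$ is a planar Brownian bridge weighted by
$$e^{-\int\lambda}\prod_i\lambda(x_i).\tag{4.4}$$
Given only $L$ off $J$, the law of $R$ on $J$ is a two-dimensional Bessel bridge with the same weight. That Bessel bridge has density proportional to $1\{\min_JR>0\}\exp(\frac18\int_JR^{-2})$ with respect to the real Brownian bridge.

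Let $\mathcal D_n$ be the event that every interval $I$ satisfies
$$\big|\#\{i:Y_i\in I\}-nP_0(I)\big|\le C\big(\sqrt{wnP_0(I)}+w\big).$$
Bernstein's inequality for intervals between the quantiles of orders $j/n$, followed by bracketing, gives $P_0^n(\mathcal D_n)\ge1-1/n$. All posterior bounds below assume that
$$\mathcal D_n\text{ occurs},\quad\max_i|Y_i|\le a/2,\quad 1\le a,q\le n,\quad n^{-1}\le\sigma\le w^{-14},\tag{4.5}$$
and they are uniform over such data and hyperparameters. Under (4.5), $w^{14}\le b\le n^2$ and
$$\int_{|x|>b/2}\lambda_0\lesssim w.\tag{4.6}$$

The next three lemmas are proved in the Appendix. Let $\Omega$ be the event that $\tau\le n^{10}$, $\sup_{[-b,b]}L\le n^{10}$, and $\int_IL\ge n^{-10}$ for all unit intervals $I\subset[-b,b]$.

**Lemma 4.1.** *Any event of $P$-probability at most $e^{-n^4}$ has negligible $\Pi_\sigma$-probability, and $\Omega^c$ is such an event.*

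**Lemma 4.2.** *Fix $K>0$. Outside a set of negligible $\Pi_\sigma$-probability, $\lambda(\pm3b/4)\le K$ implies*
$$\sup_{|x|\ge4b/5}\lambda\lesssim K+qw^2,\qquad\int_{|x|\ge4b/5}\lambda\lesssim K+qbw^2 .$$

**Lemma 4.3.** *Let $\nu$ be a signed measure of total variation at most $n^C$, let $v=\phi*\nu$, and let $Mv(x)$ be the average of $|v|$ over $[x-2w,x+2w]$. Let $\chi=1_I*\phi_{w^2}$ for an interval with $|I|\le n$. For each fixed $k\ge0$,*
$$|v^{(k)}|\lesssim w^{k+2}Mv+O(n^{-\infty}),\qquad|\phi*(\chi\nu)|\lesssim w^3Mv+O(n^{-\infty}).$$

## 5. Posterior convergence rates

**Theorem 5.1.** *Let $\beta>0$, let $f_0$ satisfy Assumption 3.3, and let the priors satisfy Assumptions 4.1 and 4.2. Put*
$$\epsilon_n=n^{-\beta/(2\beta+1)}(\log n)^{2\kappa+15\beta+47}.$$
*With $P_0^n$-probability tending to one, the following bounds hold with posterior probability $1-O(n^{-\infty})$.*

*(i) Under Assumption 3.1,*
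$$\sup_{1\le p\le\infty}\|f_{\mu,\sigma}-f_0\|_p\le\epsilon_n,\qquad\|f_{\mu,\sigma}^{(k)}-f_0^{(k)}\|_\infty\le n^{k/(2\beta+1)}\epsilon_n\quad(1\le k<\beta).$$

*(ii) If $\beta=2$ and Assumption 3.2 holds, then $h(f_{\mu,\sigma},f_0)\le\epsilon_n$.*

*Remark 5.1.* These powers of $n$ are minimax, because the classes contain the bump perturbations of a normal density used in the standard lower bounds (Tsybakov, 2009).

The theorem rests on a local statement. In it, $m$ is the size of $\lambda_0$ near a point after adding a small floor, $g$ is a local deconvolution of $\lambda_0$, and $\Delta$ is the target accuracy. Write $I(r)=[x_0-r,x_0+r]$.

**Proposition 5.1.** *Assume (4.5), $|x_0|+\rho\le b$ and $1\le m,\Delta\le n^2$. Let $g$ be a real polynomial with $|g(z)-m|\le m/2$ on the complex disc $|z-x_0|\le2\rho$. Put*
$$\lambda_*=\phi*(g1_{I(2\rho)}),\qquad V=\frac{(\sqrt g)''}{2\sqrt g}=\frac{g''}{4g}-\frac{(g')^2}{8g^2},$$
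*and suppose that*
$$\sqrt m+q+\sup_{I(\rho)}|\lambda_0-\lambda_*|+\frac mq\sup_{|z-x_0|\le\rho}|V(z)|\le\Delta.\tag{5.1}$$
*Then, with $\Pi_\sigma$-probability $1-O(n^{-\infty})$,*
$$\sup_{I(3w)}\big(\sqrt\lambda-\sqrt{\lambda_*}\big)^2\lesssim w^{44}\Delta^2/m.$$

By (5.1), the conclusion also holds with $\lambda_0$ in place of $\lambda_*$. We first derive two global bounds from it.

**Lemma 5.1.** *Assume (4.5) and Assumption 3.1, and put $\varepsilon=(w^{14}\sigma)^\beta+(n\sigma)^{-1/2}$. Suppose that $aw^{46}\varepsilon\le1$ and $q\le4\sqrt{n\sigma}$. If $\beta>2$, suppose also that $q\ge\sqrt{n\sigma}$. Then, with $\Pi_\sigma$-probability $1-O(n^{-\infty})$,*
$$\sigma^k\|f_{\mu,\sigma}^{(k)}-f_0^{(k)}\|_\infty\lesssim aw^{46+k}\varepsilon,\qquad0\le k<\beta.$$

*Proof.* Let $N=n\sigma$ and $F=N\varepsilon$, so that $w\le\sqrt N\le F\le N$. At a point $x_0$, put $m=\lambda_0(x_0)+F\lesssim N$ and $u=(N\sigma^\beta/m)^{1/\beta}\le w^{-14}$. Let $T$ be the Taylor polynomial of $\lambda_0$ of degree $k_\beta$ at $x_0$. Assumption 3.1 gives
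$$|\lambda_0^{(j)}(x_0)|\lesssim mu^j\quad(1\le j<\beta),\qquad\sup_{I(\rho)}|\lambda_0-T|\lesssim Fw^{-\beta}.\tag{5.2}$$
Take $g=F+\sum_{j\ge0}(-1/2)^jT^{(2j)}/j!$, so that $\phi*g=F+T$. This is a local form of the bias correction of Kruijer et al. (2010). On $I(\rho)$, $\lambda_*$ and each of its derivatives differ negligibly from those of $F+T$.

On the disc of radius $2\rho$ we have $|g-m|\lesssim m/w$, $|g'|\lesssim mu$ and $|g''|\lesssim mu^2$, so $|V|\lesssim u^2$. If $\beta\le2$, then $mu^2/q\le mu^\beta\le F$. If $\beta>2$, then $mu^2/q\lesssim\sqrt N\le F$. Hence (5.1) holds with $\Delta=CF$.

Apply Proposition 5.1 at all integers $|x_0|\le9b/10$. Since $F\le m$, it gives $|\lambda-\lambda_*|\lesssim w^{44}F$ on each $I(3w)$. By Lemma 4.3 and Taylor's theorem,
$$|\lambda-\lambda_0|\lesssim w^{44}F,\qquad|\lambda^{(k)}-\lambda_0^{(k)}|\lesssim w^{46+k}F\tag{5.3}$$
on $|x|\le9b/10$.

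For $|x_0|\ge b/2+1$, (5.2) shows that $\lambda_0\ge\lambda_0(x_0)-o(m)$ on $I(1)$. By (4.6), $\lambda_0(x_0)\lesssim F$, and (5.2) gives the same bound for its derivatives. Lemma 4.2 with $K=Cw^{44}F$, followed by Lemma 4.3, therefore extends (5.3) to $\mathbb R$. It also gives $\|\lambda-\lambda_0\|_1\lesssim bw^{44}F=naw^{44}\varepsilon$. Thus $|q\tau/n-1|\lesssim aw^{44}\varepsilon=o(1)$, and (4.2) finishes the proof. ∎

**Lemma 5.2.** *Assume (4.5), Assumption 3.2 and $q\le4$. Then, with $\Pi_\sigma$-probability $1-O(n^{-\infty})$,*
$$h^2(f_{\mu,\sigma},f_0)\lesssim w^{113}\{a/(n\sigma)+\sigma^4\}.$$

*Proof.* Let $D=(\lambda_0'')^2/\lambda_0+(\lambda_0')^4/\lambda_0^3$ where $\lambda_0>0$, and $D=0$ elsewhere. Then $\int D\lesssim n\sigma^4$. Hölder's inequality gives
$$|\lambda_0^{1/4}(y)-\lambda_0^{1/4}(x)|\le(y-x)^{3/4}\Big(\int_x^yD\Big)^{1/4},\qquad x<y.\tag{5.4}$$
The same inequality for $f_0$ shows that $f_0$ is bounded.

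In each interval $[i,i+1]$ meeting $[-4b/5,4b/5]$, choose $x_0$ with $D(x_0)\le\int_i^{i+1}D$. Put
$$d=\int_{I(\rho)}D,\quad F=w^{56}(1+d),\quad m=\lambda_0(x_0)+F,\quad g(z)=m+\lambda_0'(x_0)(z-x_0).$$
Then $|g'|\le d^{1/4}m^{3/4}\le mw^{-14}$ and $m|V|\lesssim\sqrt{md}$. By (5.4), $\lambda_0\lesssim m$ on $I(\rho)$. Since $\lambda_0''=0$ almost everywhere on $\{\lambda_0=0\}$, Taylor's theorem and the Cauchy–Schwarz inequality give $|\lambda_0-\lambda_*|\lesssim F+\rho^{3/2}\sqrt{md}$ there.

So (5.1) holds with $\Delta=C\sqrt{mF}$, and $(\sqrt\lambda-\sqrt{\lambda_0})^2\lesssim w^{100}(1+d)$ on $[i,i+1]$. These bounds sum to $O\{w^{113}(b+n\sigma^4)\}$.

By (4.6) and (5.4), $\lambda_0(\pm3b/4)\lesssim w+n\sigma^4$. Lemma 4.2 thus applies with $K=Cw^{100}(1+n\sigma^4)$. Together with (4.6), it gives $\|\sqrt\lambda-\sqrt{\lambda_0}\|_2^2\lesssim w^{113}(b+n\sigma^4)$. Divide by $n$, and note that normalizing a vector at most doubles its distance from a unit vector. ∎

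**Proof of Theorem 5.1.** By Assumption 3.3, with probability tending to one, (4.5) holds for all $\sigma\in[\sigma_n,2\sigma_n]$. For these $\sigma$, we have $1\le q\le4$ if $\beta\le2$, and $1\le q/\sqrt{n\sigma}\le4$ if $\beta>2$. Also $\varepsilon\lesssim w^{14\beta}\sigma_n^\beta$. Integrating Lemmas 5.1 and 5.2 over the posterior of $\sigma$ gives (ii) and the supremum-norm bounds in (i). For any density $f$, (4.6) gives
$$\|f-f_0\|_1=2\int(f_0-f)_+\le2a\|f-f_0\|_\infty+Cw/n.\tag{5.5}$$
The remaining $L_p$ bounds follow by interpolation. ∎

## 6. The local bound

We now prove Proposition 5.1. We define an energy that measures both the error in $\lambda$ and the roughness of $R$, and show that its upper bound halves when the interval shrinks slightly. Each step modifies the path across a thin shell of low energy. This device comes from De Giorgi's slicing argument and Widman's (1971) hole filling in elliptic regularity.

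### 6.1. The energy

Put $v=\lambda-\lambda_*$, $R_0=\sqrt{g/q}$ and $U=R-R_0$. On $I(\rho)$, the hypothesis on $g$ and Cauchy's estimates give
$$\lambda_*\asymp m,\quad|\lambda_*'|\lesssim m,\quad R_0^2\asymp m/q,\quad|R_0'|\lesssim R_0/\rho,\quad|V|\lesssim\rho^{-2}.$$
The function $\Phi(s)=s^2/(m+|s|)$ is convex, satisfies $\Phi(Cs)\le C^2\Phi(s)$ for $C\ge1$, and has $\Phi(v)\asymp(\sqrt\lambda-\sqrt{\lambda_*})^2$ on $I(\rho)$. Define $H(I)=\int_I\Phi(v)$.

For $\delta=2^{-j}$, divide the line into closed cells of length $\delta$ starting from $x_0$. For a union $I$ of cells, let
$$Q_\delta(\psi;I)=\delta^{-1}\sum_{\text{cells }\mathcal C\subset I}\ \sup_{x,y\in\mathcal C}|\psi(x)-\psi(y)|^2 .$$
Then $\sqrt{Q_\delta}$ is a seminorm and $Q_{2\delta}\le Q_\delta\le\int|\psi'|^2$. The linear interpolant $\psi^\delta$ satisfies
$$\int_I|(\psi^\delta)'|^2\le Q_\delta(\psi;I),\qquad\int_I|\psi-\psi^\delta|^2\le\delta^2Q_\delta(\psi;I).\tag{6.1}$$
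Define the energy and its levels by
$$E_j(I)=H(I)+Q_{2^{-j}}(U;I),\qquad t_j=2^jw^{14},\qquad t_*=w^{40}\Delta^2/m\ge w^{40}.$$

Fix $j\le20w$ with $t=t_j\ge t_*$, and let $\delta=2^{-j}=w^{14}/t$. A centered Brownian motion or bridge $Z$ on an interval $I\subset I(\rho)$ has $EQ_\delta(Z;I)\lesssim\rho/\delta=t/w$. By (G1), for each fixed $c>0$,
$$\Pr\{Q_\delta(Z;I)>ct\}\le e^{-ct/4}.\tag{6.2}$$

Fix an integer $r\in[\rho/2,3\rho/4]$, and write $J_k=I(r+kw^3)$ and $J=J_1$. We shall bound the posterior probability of
$$\mathcal B=\Omega\cap\big\{E_j(J_4)\le2t,\ \ E_j(J_4\setminus J_{-4})\le2t/w^8,\ \ E_j(J_{-4})>t\big\}.$$

### 6.2. The likelihood and the modified path

Call a path *tame* if $\int L\le n^C$ and $\lambda\ge n^{-C}$ on $[-b,b]$, for a large fixed $C$. Paths in $\Omega$ are tame. Put
$$\ell(\lambda)=\sum_{x_i\in J_2}\log\frac{\lambda(x_i)}{\lambda_*(x_i)}-\int_{J_2}(\lambda-\lambda_*).$$
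If two tame paths agree off $J$, their intensities $\lambda,\tilde\lambda$ differ negligibly off $J_2$, both uniformly and in $L_1$. The log ratio of their weights (4.4) is therefore $\ell(\lambda)-\ell(\tilde\lambda)+O(n^{-\infty})$.

**Lemma 6.1.** *A tame path with $H(J_3)\le2t$ satisfies*
$$-CwH(J_2)-o(t)\le\ell(\lambda)\le-cH(J_2)+o(t).$$

*Proof.* Let $\psi=\log(\lambda/\lambda_*)$, and let $\mathcal N$ be the counting measure of the $x_i$. Then
$$\ell(\lambda)=-\int_{J_2}(v-\lambda_*\psi)+\int_{J_2}\psi\,(d\mathcal N-\lambda_*dx).$$
Since $|\psi|\lesssim w$, the first integrand lies between $c\Phi(v)$ and $Cw\Phi(v)$.

Splitting the convolution at distance $w$ gives $|\lambda'|\le w\lambda+O(n^{-\infty})$, so $|\psi'|\lesssim w$. Treating $|v|\le m/4$ and $|v|>m/4$ separately, we obtain on $J_2$
$$|\psi|+|\psi'|\lesssim w\min\Big\{1,\frac{|v|+|v'|}m\Big\}\lesssim w\sqrt{\Phi(|v|+|v'|)/m}\lesssim w^4\sqrt{t/m}.$$
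The last step uses Lemma 4.3 and Jensen's inequality.

By $\mathcal D_n$ and (5.1), $|\mathcal N(I)-\int_I\lambda_*|\lesssim w\Delta$ for every interval $I\subset J_2$ of length at most one. Integration by parts on each unit cell bounds the second integral by $C\rho w^5\Delta\sqrt{t/m}\lesssim t/w^2$. ∎

Below, a subscript $1$ or a tilde on $\lambda$, $L$, $U$ or $H$ refers to the path $R_1$ or $\tilde R$.

**Lemma 6.2.** *Every path in $\mathcal B$ has $\sup_JU^2\lesssim wt$. For each such path there is a continuous $R_1\ge0$, equal to $R$ off the interior of $J$, such that*
$$|U_1|\le|U|,\qquad Q_\delta(U_1;J)\lesssim t/w^4,\qquad H_1(J_3)\lesssim t/w^2 .$$

*Proof.* Let $x\in J$, and let $I$ be the smallest union of cells containing $[x-2w,x+2w]$. The squared oscillation of $U$ on $I$ is at most $|I|Q_\delta(U;I)$.

Suppose that $u=\min_I|U|>0$. Then $R^2-R_0^2$ has constant sign on $I$ and modulus at least $u(u+R_0)/2$. With $y=u\sqrt q$, it follows that $y^2+y\sqrt m\lesssim|v|+O(n^{-\infty})$ on $[x-w,x+w]$. Moreover $\Phi(y^2+y\sqrt m)\ge y^2\ge u^2$. Whether or not $u$ is positive, we conclude that
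$$U(x)^2\lesssim wE_j(I)+1 .$$
This is $O(wt)$ on $J$ and $O(t/w^7)$ on $J\setminus J_{-1}$.

Write $\chi=1_{J_0}*\phi_{w^2}=\cos^2\alpha_0$ with $0\le\alpha_0\le\pi/2$. The Cauchy–Schwarz inequality gives $|\chi'|\le w^{-2}\sqrt{\chi(1-\chi)}$, so $|\alpha_0'|\le1$. The angle $\alpha_0$ is negligible on $J_{-1}$ and negligibly far from $\pi/2$ off $J$. Add a negligible constant and truncate at $\pi/2$ to obtain an angle $\alpha$ equal to $\pi/2$ off the interior of $J$. On $J$ define
$$R_1^2=R_0^2\cos^2\alpha+R^2\sin^2\alpha .$$
With $\nu=(qL-g1_{I(2\rho)})\,dx$, we have $\lambda_1-\lambda_*=\phi*\{(1-\chi)\nu\}+O(n^{-\infty})$. This is negligible on $J_{-2}$. Applying Lemma 4.3 and Jensen's inequality on $J_3\setminus J_{-2}$ gives
$$H_1(J_3)\lesssim w^6H(J_4\setminus J_{-4})+1\lesssim t/w^2 .$$

Finally, $U_1=\big|(R_0,0)+U\sin\alpha\,(\sin\alpha,\cos\alpha)\big|-R_0$. Hence $|U_1|\le|U|\sin\alpha$, which is negligible on $J_{-1}$. This expression has Lipschitz constants $1$, $|U|$ and $C|U|/R_0$ in $U$, $\alpha$ and $R_0$ respectively. On each cell, the oscillation of $U_1$ thus exceeds that of $U$ by at most $C\delta\sup|U|$. Summing over $J\setminus J_{-1}$ gives $Q_\delta(U_1;J)\lesssim t/w^8+w^3\cdot t/w^7$. ∎

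### 6.3. One step of the iteration

**Lemma 6.3.** $\Pi_\sigma(\mathcal B)\le e^{-ct}$.

*Proof.* We condition on the path off $J$. We may assume that some path in $\mathcal B$ has this exterior, and we fix its modification $R_1$. In each of two cases we construct a Gaussian measure $\mathbb W$ and a set $\mathcal G$ of paths with the given exterior such that:

- (a) $\mathbb W\{Q_\delta(U;J)>t/2\}\le e^{-ct}$;
- (b) $\mathbb W(\mathcal G)\ge e^{-o(t)}$;
- (c) paths in $\mathcal G$ are tame and have $\tilde H(J_3)\lesssim t/w^2$;
- (d) on $\mathcal B\cup\mathcal G$, the conditional posterior has $\mathbb W$-density proportional to $e^{\ell+o(t)}$.

These properties suffice. On $\mathcal B$, either $H(J_2)>t/2$ or $Q_\delta(U;J)>t/2$. Lemma 6.1 and (a) then give $\int_{\mathcal B}e^\ell d\mathbb W\le e^{-ct}$. Lemma 6.1, (b) and (c) give $\int_{\mathcal G}e^\ell d\mathbb W\ge e^{-o(t)}$. By (d), the conditional probability of $\mathcal B$ is at most $e^{o(t)}$ times the ratio of these integrals.

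*Case 1: $m/q<w^2t$.* Condition on $X$ and $L$ off $J$, and let $\mathbb W$ be the planar Brownian bridge law for $X$ on $J$. Here $\sup_J(R^2+R_1^2)\lesssim w^2t$ for the chosen path. Both $R_0$ and the mean of the bridge therefore have $\int_J|\psi'|^2\lesssim w^2t/\rho$, and (6.2) gives (a).

Let $\zeta(x)=\min\{1,\operatorname{dist}(x,\partial J)\}$ and $S=R_1^\delta+2\sqrt\delta\,\zeta$. Choose a linear angle $\vartheta$, of total change at most $\pi$, so that $Se^{i\vartheta}$ matches $X$ at the ends of $J$. Let
$$\mathcal G=\{Se^{i\vartheta}+Z:\ \|Z\|_\infty\le\sqrt\delta,\ Z=0\text{ on }\partial J\}.$$
By (6.1) and Lemma 6.2, $\int_J|(Se^{i\vartheta})'|^2\lesssim t/w^4$. Since $|J|/\delta\lesssim t/w$, (G2) and (G4) give (b).

On $\mathcal G$, each unit cell of $J$ has $\int\tilde R^2\ge\delta/16\ge n^{-15}$. As the exterior comes from $\Omega$, these paths are tame, and (d) follows from (4.4). Convolution contracts the Hellinger distance, so by (6.1)
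$$\int\big(\sqrt{\tilde\lambda}-\sqrt{\lambda_1}\big)^2\le q\int_J(\tilde R-R_1)^2\lesssim q(\delta^2t+\rho\delta)\lesssim qw^{28}/t .$$
Multiplying $t>m/(qw^2)$ by $t\ge w^{40}q^2/m$ gives $q\le t^2/w^{38}$. The last display is thus $O(t/w^{10})$, which proves (c).

*Case 2: $m/q\ge w^2t$.* Condition on $L$ off $J$, and let $\mathbb W$ be the real Brownian bridge law for $U$ with its given end values. These are $O(\sqrt{wt})$, so (6.2) gives (a).

To construct $\mathcal G$ we match moments, as in Ghosal and van der Vaart (2001). Let $S=R_0+U_1^\delta$ and $G=R_1^2-S^2$. Since $|U_1|=o(R_0)$, we have $S\asymp R_0$, and (6.1) gives
$$\int_JG^2\lesssim(m/q)\delta^2t\le(m/q)w^{-12}.$$
On each unit cell, project $G$ in $L_2$ onto polynomials of degree at most $w$. Add multiples of the Legendre polynomials of degrees $w+1$ and $w+2$ so that the result $\tilde G$ vanishes at both ends of the cell. Then $\tilde G$ and $G$ have the same moments up to order $w$ on each cell. Also $\|\tilde G\|_\infty\lesssim w\|G\|_2$, and Markov's polynomial inequality gives $\|\tilde G'\|_\infty\lesssim w^3\|G\|_2$. Hence $|\tilde G|+|\tilde G'|\lesssim R_0$.

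The function $\tilde S=(S^2+\tilde G)^{1/2}$ has the required end values. It satisfies $|\tilde S-S|\lesssim1$ and $|\tilde S'-S'|\lesssim1+|(U_1^\delta)'|$, so $\int_J|(\tilde S-R_0)'|^2\lesssim t/w^4$.

Let $\mathcal G$ consist of the paths $\tilde R=\tilde S+Z$ such that $Z=0$ on $\partial J$, $\|Z\|_\infty\le1$, and
$$\Big|\int_y^{y+1}(x-y)^k\tilde S(x)Z(x)\,dx\Big|\le e^{-w^2}$$
for every unit cell $[y,y+1]\subset J$ and $0\le k\le w$. There are $O(\rho w)$ such functionals, each with standard deviation at most $n^C$ under the centered bridge. Facts (G2)–(G4) give $\mathbb W(\mathcal G)\ge\exp(-Ct/w^4-C\rho w^3)$, which is (b).

These paths are tame because $\tilde R\ge R_0/2\ge1$ on $J$. On $J$ we have
$$\tilde R^2-R_1^2=(\tilde G-G)+2\tilde SZ+Z^2 .$$
Expand $\phi$ to order $w$ on each cell and use $\|\phi^{(k)}\|_\infty\le\sqrt{k!}$. This shows that the first two terms have negligible convolution with $\phi$. Thus $|\tilde\lambda-\lambda_1|\le2q\le2\Delta$, and $\tilde H(J_3)\lesssim H_1(J_3)+\rho\Delta^2/m$, which proves (c).

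It remains to prove (d). By Section 4.2 and the Cameron–Martin formula, the $\mathbb W$-density on $\mathcal B\cup\mathcal G$ is proportional to
$$\exp\Big\{\ell+\int_JR_0''U+\frac18\int_JR^{-2}+o(1)\Big\}.$$
The last integral is $o(1)$. Take any two paths $R,\tilde R$ in $\mathcal B\cup\mathcal G$. Since $2R_0U=L-R_0^2-U^2$,
$$\int_JR_0''(U-\tilde U)=\int_JV(L-\tilde L)-\int_JV(U^2-\tilde U^2),$$
and the second term is $O(wt/\rho)$.

For the first term, set $V^\sharp(x)=1_{J_2}(x)\int_{-w}^wV(x+iy)\phi(y)\,dy$. The mean value property of the holomorphic function $V$, applied to the planar Gaussian measure, gives $\phi*V^\sharp=V+O(n^{-\infty})$ on $J$. Now use (5.1), the inequality $|v|\lesssim\sqrt{m\Phi(v)}+\Phi(v)$, and $t\le m$:
$$\Big|\int_JV(L-\tilde L)\Big|\le\frac1q\Big|\int V^\sharp(\lambda-\tilde\lambda)\Big|+o(1)\lesssim\frac\Delta m\sqrt{\rho mt}=o(t).$$
This proves (d). ∎

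### 6.4. Proof of Proposition 5.1

Let $r_j=\lceil\rho/2\rceil+8jw^{11}$, which is at most $3\rho/4$ for $j\le20w$. Let $\mathcal A_j=\Omega\cap\{E_j(I(r_j))\le t_j\}$.

For $j=20w$ we have $t_j\ge n^{13}$. On $\Omega$, $H(I(\rho))\lesssim n^{12}$. Moreover $X$ is a Brownian motion $W$ plus a function with derivative at most $\theta n^5$, so $Q_\delta(U;I(\rho))\lesssim Q_\delta(W;I(\rho))+n^{12}$. By (6.2) and Lemma 4.1, $\Pi_\sigma(\mathcal A_{20w}^c)$ is negligible.

Suppose that $t_j\ge t_*$ and that $\mathcal A_{j+1}\setminus\mathcal A_j$ occurs. Then $E_j(I(r_{j+1}))\le2t_j$, because $E_j\le E_{j+1}$. The set $I(r_{j+1})\setminus I(r_j)$ consists of $w^8$ shells of width $8w^3$, and one of them has energy at most $2t_j/w^8$. So one of $w^8$ events of the form $\mathcal B$ occurs, and Lemma 6.3 gives $\Pi_\sigma(\mathcal A_{j+1}\setminus\mathcal A_j)\le w^8e^{-cw^{40}}$.

Descending to the least $j$ with $t_j\ge t_*$, we obtain $H(I(\rho/2))\le2t_*$ outside a set of negligible probability. Lemma 4.3 and Jensen's inequality then give $\Phi(v)\lesssim w^4t_*$ on $I(3w)$. ∎

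## 7. The case of unknown smoothness

Lemma 5.1 is uniform in the hyperparameters, so they may be chosen from the data. We apply the method of Lepski (1991) to the posteriors themselves.

Take $a=1+2\max_i|Y_i|$, and for each $\sigma$ take $\omega=\sigma^{-2}\sqrt{n\sigma}$. Let $\hat f_\sigma$ be the pointwise median of the density $f$ under $\Pi_\sigma$. Put $e(\sigma)=aw^{47}(n\sigma)^{-1/2}$, and let $\Sigma$ be the set of $\sigma=2^{-j}\le w^{-14}$ with $e(\sigma)\le1$. Define $\hat\sigma$ as the largest $\sigma\in\Sigma$ such that
$$\Pi_\sigma\big\{\|f-\hat f_s\|_\infty\le2e(s)\text{ for all }s\in\Sigma,\ s\le\sigma\big\}\ge1-1/n,\tag{7.1}$$
and set $\hat\sigma=1$ if there is none. The procedure uses neither $\beta$ nor $\gamma$.

**Theorem 7.1.** *Let $f_0$ satisfy Assumptions 3.1 and 3.3 for some $\beta,\gamma>0$. With $P_0^n$-probability tending to one,*
$$\Pi_{\hat\sigma}\Big\{\sup_{1\le p\le\infty}\|f-f_0\|_p\le n^{-\beta/(2\beta+1)}(\log n)^{55+2/\gamma}\Big\}\ge1-1/n .$$

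*Proof.* With probability tending to one, $\mathcal D_n$ occurs and $a\lesssim w^{1/\gamma}$. Let $\sigma_*$ be the largest $\sigma=2^{-j}$ with $(w^{14}\sigma)^\beta\le(n\sigma)^{-1/2}$. Then $\sigma_*\in\Sigma$ and $e(\sigma_*)\lesssim aw^{54}n^{-\beta/(2\beta+1)}$.

For every $s\le\sigma_*$ in $\Sigma$, Lemma 5.1 gives $\Pi_s\{\|f-f_0\|_\infty\le e(s)\}\ge1-1/n$, and hence $\|\hat f_s-f_0\|_\infty\le e(s)$. Since $e$ is decreasing, $\sigma_*$ satisfies (7.1), so $\hat\sigma\ge\sigma_*$. Taking $\sigma=\hat\sigma$ and $s=\sigma_*$ in (7.1) gives $\|f-f_0\|_\infty\le3e(\sigma_*)$ with $\Pi_{\hat\sigma}$-probability at least $1-1/n$. Finish with (5.5) and interpolation. ∎

## 8. Discussion

Theorem 5.1 shows that an NL-LVM with a Gaussian process prior can be nearly minimax at all points simultaneously. The prior acts on the mixing density through the penalty $\int\{(\sqrt L)'\}^2$ of Good and Gaskins (1971). Part (ii) is in this sense a Bayesian relative of the rates of Eggermont and LaRiccia (1999) for that penalized estimator.

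The results concern the prior (4.1). They do not cover the squared exponential and series priors of Pati et al. (2011), for which we have no spatial Markov property to use. The prior on $\sigma$ in Theorem 5.1 is tuned to $\beta$, and the adaptation in Theorem 7.1 is empirical Bayes; we do not prove adaptation under a fixed hierarchical prior. The powers of $\log n$ have not been optimized.

## Appendix

### A.1. Proof of Lemma 4.1

The resolvent density of Brownian motion is $e^{-\sqrt{2q}|x|}/\sqrt{2q}$, which gives $E_Pe^{q\tau/2}\le\sqrt2\,e^{b\sqrt q}$. Since $\lambda\le q\tau$, it follows that $E_P\prod_i\lambda(x_i)^2\le e^{n^3}$.

For a unit interval $I$ containing $x_i$ we have $\lambda(x_i)\ge q\phi(1)\int_IL$. On $I$, each $L(x)$ is exponential with mean $1/\theta$. Two applications of Jensen's inequality give $E_P\prod_i\lambda(x_i)\ge e^{-Cn}$. By (4.3) and the Cauchy–Schwarz inequality, $\Pi_\sigma(\cdot)\le e^{n^3}P(\cdot)^{1/2}$, which proves the first claim.

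The two upper bounds defining $\Omega$ fail with $P$-probability at most $e^{-cn^{10}}$, by the exponential moment above and (G1). For $I\subset[-b,b]$ of length $1/2$, the Feynman–Kac formula and the lowest eigenvalue of the planar harmonic oscillator give
$$E_P\exp\Big(-s\int_I|X|^2\Big)\le\exp\Big\{-\tfrac12\big(\sqrt{\theta^2+2s}-\theta\big)\Big\}.$$
Taking $s=n^{10}$ yields $P(\int_IL<n^{-10})\le e^{1-n^5/2}$. A union bound over $O(n^2)$ such intervals completes the proof. ∎

### A.2. Proof of Lemma 4.2

By symmetry it is enough to treat the right tail. Let $y=3b/4$, and let $\xi$ be the first $x\ge y-1$ with $qL(x)\le K/\phi(1)$. If $\lambda(y)\le K$, then $\xi\le y$.

We first work under $P$, given the path on $(-\infty,y-1]$. On $\{\xi\le y\}$, the process $X(x)-e^{-\theta(x-\xi)}X(\xi)$ is an Ornstein–Uhlenbeck process started at zero. Its expected supremum on $[\xi,b]$ is $O(\sqrt w)$. By (G1), outside a negligible event,
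$$L(x)\le2e^{-2\theta(x-\xi)}L(\xi)+2w^2,\qquad\xi\le x\le b.$$
For $x\ge b$, Itô's formula shows that $\exp\{\theta L(x)/2+q\int_b^xL\}$ is a positive local martingale. Hence $q\int_b^\infty L\le\theta L(b)/2+w^2$, except with probability $e^{-w^2}$. On $\Omega$, the part of $L$ to the left of $y$ contributes negligibly to $\lambda$ on $[4b/5,\infty)$. Both asserted bounds follow.

To pass from $P$ to $\Pi_\sigma$, let $\lambda^-=q\,\phi*(L1_{(-\infty,y-1]})$. Always $\prod\lambda^-(x_i)\le\prod\lambda(x_i)$. On $\Omega$ we also have $\prod\lambda(x_i)\le2\prod\lambda^-(x_i)$, because $|x_i|\le b/2$. Since $\lambda^-$ is fixed by the conditioning, the posterior probability of the exceptional event within $\Omega$ is at most twice the uniform bound on its conditional $P$-probability. Lemma 4.1 handles $\Omega^c$. ∎

### A.3. Proof of Lemma 4.3

The kernel $\mathcal K(z)=e^{-z^2/2}\sin(2wz)/(\pi z)$ has Fourier transform $1_{[-2w,2w]}*\phi$. This transform lies in $[0,1]$ and is negligibly far from one on $[-w,w]$. Since $|\hat v(\xi)|\le n^Ce^{-\xi^2/2}$, Fourier inversion gives $v=\mathcal K*v+O(n^{-\infty})$ on the strip $|\operatorname{Im}z|\le1/w$.

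On that strip $|\mathcal K(z)|\lesssim we^{-(\operatorname{Re}z)^2/2}$. Hence
$$|v(z)|\lesssim w^2Mv(x)+O(n^{-\infty})\qquad\text{for }|z-x|\le1/w,$$
and Cauchy's estimate gives the first claim.

For the second claim, use the identity
$$\phi*(\chi\nu)(x)=\frac1{2\pi}\int\hat\chi(\xi)\,e^{i\xi x-\xi^2/2}\,v(x+i\xi)\,d\xi .$$
Here $|\hat\chi(\xi)|\le\min(n,2/|\xi|)\,e^{-w^4\xi^2/2}$ and $e^{-\xi^2/2}|v(x+i\xi)|\le n^C$. The range $|\xi|>1/w$ therefore contributes negligibly. On the remaining range $\int|\hat\chi|\lesssim w$, and the bound on $v(z)$ applies. ∎

## References

- Borodin, A. N. and Salminen, P. (2002). *Handbook of Brownian Motion*, 2nd ed. Birkhäuser.
- Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Ann. Statist.* 42.
- Eggermont, P. and LaRiccia, V. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* 27.
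- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- Ghosal, S. and van der Vaart, A. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.* 35.
- Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.* 39.
- Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* 58.
- Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4.
- Kundu, S. and Dunson, D. (2014). Latent factor models for density estimation. *Biometrika* 101.
- Kwon, H. K. and Chae, M. (2024). Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. *AISTATS*.
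- Lepski, O. (1991). Asymptotically minimax adaptive estimation I. *Theory Probab. Appl.* 36.
- Li, W. V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19.
- Naulet, Z. (2022). Adaptive Bayesian density estimation in sup-norm. *Bernoulli* 28.
- Pati, D., Bhattacharya, A. and Dunson, D. (2011). Posterior convergence rates in non-linear latent variable models. arXiv:1109.5000.
- Plummer, S., Zhou, S., Bhattacharya, A., Dunson, D. and Pati, D. (2021). Statistical guarantees for transformation based models with applications to implicit variational inference. *AISTATS*.
- Ray, D. (1963). Sojourn times of diffusion processes. *Illinois J. Math.* 7.
- Ray, K. and Schmidt-Hieber, J. (2017). A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.* 196.
- Scricciolo, C. (2016). Sharp sup-norm Bayesian curve estimation. arXiv:1603.06408.
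- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5.
- Zhou, S., Pati, D., Bhattacharya, A. and Dunson, D. (2017). Adaptive posterior convergence rates in non-linear latent variable models. arXiv:1701.07572.
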